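# The Online Advice Problem and Optimal Regret in Lifelong Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in lifelong reinforcement learning (RL) faces a sequence of tasks, each of which is one of $C$ unknown Markov decision processes (MDPs). We ask whether it can do as well as the learning algorithm that is best for that sequence in hindsight. We show that it can, provided each task lasts at least two episodes. Over $T$ tasks chosen by an adaptive adversary, our algorithm has regret $\tilde O(T^{4/5})$, with a coefficient polynomial in $C$ and the other problem parameters. It needs no separation between the MDPs, no bound on their diameter, and no knowledge of $C$. The result covers finite MDPs and continuous low-rank MDPs with unknown features. We also prove that no algorithm with a polynomial coefficient has an exponent below $4/5$, even for independent tasks. The guarantees are statistical: the algorithm is not computationally efficient.

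## Introduction

A system that tutors students or treats patients solves a new RL problem with every person it meets. If people fall into a few types, experience should teach the system which questions tell the types apart, when those questions are worth asking, and what to do with the answers. In other words, it should learn how to learn.

Brunskill and Li (2015) studied this problem for adversarial sequences of tasks drawn from $C$ unknown MDPs. They observed that the agent must sometimes explore for the sake of later tasks, and modeled this as a coupon-collector game with regret $\Theta(\sqrt T)$. Their reduction relies on a single probe identifying the current MDP. It therefore assumes that the MDPs are well separated, that their diameter is small, and that each task is long enough to try every action in every state many times. They left continuous MDPs open.

We drop these three assumptions and use a stronger benchmark. Each task consists of $K$ episodes, where $K$ may be far too small to learn or even identify the task. The agent is compared with the best *learning algorithm* in hindsight, restarted on each task. That algorithm may be designed with full knowledge of the $C$ MDPs and of how often each occurs. An agent with small regret against it inherits every regret guarantee available for known task families.

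We make three contributions.

1. We prove a decoupling inequality (Theorem 3). If no fixed experiment is informative about the task family, then knowing the family is of little use, even to an agent that tailors its experiments to it.
2. We combine this inequality with a known online-learning technique to obtain polynomial $\tilde O(T^{4/5})$ regret for every $K\ge2$ (Theorem 2).
3. We show that the exponent $4/5$ is optimal for every fixed $K\ge 2$ (Theorem 6). For $K=1$, no exponent below one is possible with a polynomial coefficient.

**Related Work.** Brunskill and Li (2013) treat stochastic task sequences, and Nguyen and Mehta (2023) adversarial ones. Both need separation, reachability and long tasks. For bandit tasks, Azizi et al. (2022) compete with a small set of arms. Chen et al. (2022) and Mutti and Tamar (2024) bound the regret within a task when the family is already known.

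With independent tasks, our problem is a latent MDP. The assumption-free bound of Kwon et al. (2024) is exponential in $C$, and the bound of Kwon et al. (2022) for latent bandits is exponential in $\min\{C,K\}$. Kwon et al. (2021) show that exponential dependence is necessary with one episode per task. We know of no earlier polynomial guarantee against our benchmark for adversarial sequences, and no result identifying the optimal exponent.

Several of our tools are borrowed. Proposition 1 is a form of exploration by optimization (Lattimore and György 2021; Foster et al. 2022; Chen and Rakhlin 2025). Pairs of samples were used to find the span of a mixture by Rabani, Schulman and Swamy (2014), among others. We use the maximal-volume submatrices of Goreinov and Tyrtyshnikov (2001), and the single random action familiar from low-rank MDPs (Agarwal et al. 2020). Re-expanding in a basis at each step, so that errors do not compound, has precedents in Kakade et al. (2023) and Liu and Moitra (2025). Our lower bound contains a version of the lock of Kwon et al. (2021). A lower bound of similar form, with exponent $2/3$, is known for revealing POMDPs (Chen et al. 2023).

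## The Online Advice Problem

We first isolate the online part of the argument, which does not involve MDPs.

### Formulation

There is a finite set $\mathcal M$ of models and a set of *strategies*. Running strategy $\sigma$ on model $M$ produces a transcript $o\sim P_M^\sigma$ and a payoff $U(o)\in[0,1]$. The mean payoff is $V^\sigma(M)$.

There is also a finite set of *advisors*. Advisor $z$ claims that all models in the sequence belong to a nonempty set $\Theta_z\subseteq\mathcal M$. A pair $(z,M)$ is *compatible* if $M\in\Theta_z$. In round $t=1,\dots,T$:

- Each advisor $z$ recommends a strategy $\sigma_{z,t}$.
- The adversary, knowing all earlier rounds, secretly picks $M_t\in\mathcal M$.
- The learner draws a strategy $\sigma_t$ and observes $o_t\sim P_{M_t}^{\sigma_t}$.

An advisor is *truthful* if $M_t\in\Theta_z$ for all $t$. The learner wants to earn nearly as much as every truthful advisor. There will be exponentially many advisors, so it cannot try them one by one.

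### Probe-or-Skip Strategy

Let $(Z,M)$ be a random compatible pair, and run $\sigma$ on $M$. Define

$$\Delta_Z(\sigma)=\mathrm{TV}\big(\mathbb E[P_M^\sigma\mid Z],\ \mathbb E[P_M^\sigma]\big),$$

where TV is total variation distance. Given $\kappa\in(0,1]$ and numbers $\varepsilon_z\ge0$, we say that the problem *decouples* if every distribution on compatible pairs satisfies

$$\sup_\sigma\mathbb E\,\Delta_Z(\sigma)^2\le\kappa\quad\Longrightarrow\quad \mathbb E\sup_\sigma\Delta_Z(\sigma)\le\mathbb E\,\varepsilon_Z. \tag{1}$$

Under (1), a Bayesian learner always has a good option. Either some strategy is informative about $Z$ and can serve as a probe, or advice is nearly worthless and probing can be skipped.

To use this against an adversary, we keep a positive distribution $q_t$ on advisors. A *move* is a pair $(\sigma,\phi)$, where $\phi$ maps each transcript $o$ to a positive distribution $\phi_o$ on advisors. Its loss against a compatible pair $(z,M)$ is

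$$V^{\sigma_{z,t}}(M)-V^\sigma(M)-\varepsilon_z-\frac2\kappa\left(1-\mathbb E_{o\sim P_M^\sigma}\sqrt{\frac{q_t(z)}{\phi_o(z)}}\right). \tag{2}$$

> **Algorithm 1.** Input: $\kappa$, $(\varepsilon_z)$ and $q_1$. In round $t$:
> 1. Find a finitely supported distribution on moves whose expected loss (2) is below $1/T$ against every compatible pair.
> 2. Draw $(\sigma_t,\phi)$ from it, run $\sigma_t$, and observe $o_t$.
> 3. Set $q_{t+1}=\phi_{o_t}$.

**Proposition 1.** *If the problem decouples, step 1 is always feasible. With probability at least $1-\delta$, every truthful advisor $z$ satisfies*

$$\sum_{t=1}^T\big(V^{\sigma_{z,t}}(M_t)-U(o_t)\big)\le T\varepsilon_z+\frac3\kappa\ln\frac{2}{\delta q_1(z)}+\sqrt{T\ln(2/\delta)}+1 .$$

Appendix A gives a short proof. The main work lies in establishing (1).

## Application to Lifelong RL

### Preliminaries

All MDPs share a standard Borel state space, a set of $A$ actions, and a start state $s_0$. An episode has $H$ transitions, the last of which returns to $s_0$. Its return is a known function of its trajectory, with values in $[0,1]$. Unknown or random rewards are modeled as part of the state.

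An MDP has *rank at most $d$* if, at each step $h$, its next-state distributions $P_h(\cdot\mid s,a)$ span a space of dimension at most $d$. An MDP with $S$ states has rank at most $S$. The spanning distributions and their coefficients may differ between MDPs.

The learner knows a class $\mathcal M$ of MDPs of rank at most $d$. We take $\mathcal M$ finite and depend only on $\ln|\mathcal M|$. Infinite classes are handled by covering.

A task is $K$ episodes in one MDP. A strategy is any randomized, history-dependent rule for acting throughout a task, so every single-task RL algorithm is a strategy. The payoff $U$ is the average of the $K$ returns. The regret is

$$\mathrm{Reg}_T=\sup_\sigma\sum_{t=1}^TV^\sigma(M_t)-\sum_{t=1}^TU(o_t).$$

We write $C$ for the number of distinct MDPs among $M_1,\dots,M_T$. The learner does not know $C$.

### Cross-task Exploration from Advice

We use one advisor $z$ for each possible histogram of $T$ tasks over $\mathcal M$. Its claim $\Theta_z$ is the support of the histogram. It always recommends a strategy whose total value on that histogram is within $1$ of the supremum. We run Algorithm 1 with

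$$\kappa=T^{-4/5},\qquad \varepsilon_z=500\,KHA\,d^7|\Theta_z|^{10}\kappa^{1/4},\qquad q_1(z)\propto(2T|\mathcal M|)^{-|\Theta_z|}. \tag{3}$$

The algorithm never tries to identify the current MDP or to recover the family. With short tasks, both can be impossible.

### Regret Analysis

**Theorem 2.** *Let $K\ge2$. Against any adaptive adversary, Algorithm 1 with parameters (3) satisfies, with probability at least $1-\delta$,*

$$\mathrm{Reg}_T=O\Big(\big(KHA\,d^7C^{10}+C\ln(T|\mathcal M|)+\ln(1/\delta)\big)\,T^{4/5}\Big).$$

*For the class of all MDPs with $S$ states, running it on a finite cover gives the same bound with $d=S$ and with $\ln|\mathcal M|$ replaced by $HS^2A\ln(SKHT/\delta)$.*

We have not optimized the polynomial. To interpret the bound, let $V^*(M)$ be the optimal expected return of one episode. For every strategy $\sigma$,

$$\frac1T\sum_tK\big(V^*(M_t)-U(o_t)\big)\le\frac1T\sum_tK\big(V^*(M_t)-V^\sigma(M_t)\big)+\frac{K\,\mathrm{Reg}_T}{T}.$$

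The last term is small after polynomially many tasks. The learner's average within-task regret then matches that of $\sigma$, with leading constant one.

For example, let $\sigma$ be Thompson sampling over the $C$ optimal policies, with the empirical task frequencies as its prior. With $C$ actions and rewards in $[0,1]$, its Bayesian regret over $K$ rounds is at most $\sqrt{CK\ln(C)/2}$ (Russo and Van Roy 2016). This does not depend on the size of the MDPs. If the family is separated and reachable, we may instead take for $\sigma$ one of the algorithms in Mutti and Tamar (2024), whose regret is polylogarithmic in $K$. The learner need not know which case holds.

The key step is to exchange a supremum with an expectation.

**Theorem 3.** *Let $K\ge2$ and $\eta>0$. Let $(Z,M)$ be a random compatible pair with $|\Theta_Z|\le C$. If $\mathbb E\,\Delta_Z(\sigma)\le\eta$ for every strategy $\sigma$, then*

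$$\mathbb E\sup_\sigma\Delta_Z(\sigma)\le250\,KHA\,(Cd)^{13/2}\sqrt\eta .$$

The second episode matters because two experiments on the same MDP measure a product of two expectations. Given $Z$, the matrix of such products has rank at most $r=Cd$. If experiments reveal little about $Z$, the unconditional matrix must be close to that rank too. Two lemmas develop this idea, both under the hypotheses of Theorem 3.

Number the steps of a task consecutively across episodes. Let $\rho_h^\sigma(M)$ be the joint law of the *prefix* $\tau=(s_0,a_0,\dots,s_{h-1},a_{h-1})$ and the state $s_h$. For a function $v$ of the prefix with $|v|\le1$, define a signed measure on states by

$$x^{\sigma,v}(M)(s)=\sum_\tau v(\tau)\,\rho_h^\sigma(M)(\tau,s).$$

Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

**Lemma 4.** *For each $h\le\lfloor K/2\rfloor H$ there are at most $r$ pairs $(\sigma_j,v_j)$ with the following property, where $x_j=x^{\sigma_j,v_j}$. For every $\sigma$ there are signed measures $c_j^\sigma$ on prefixes, independent of $M$ and with $\|c_j^\sigma\|\le2$, such that*

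$$R_h^\sigma(M):=\rho_h^\sigma(M)-\sum_jc_j^\sigma\otimes x_j(M)$$

*satisfies $\mathbb E\|R_h^\sigma(M)\|\le\xi:=11r^{5/2}\sqrt\eta$. Moreover, $R_0^\sigma=0$.*

Lemma 4 controls one strategy at a time. It leaves open that each MDP has its own strategy with a large error. The next lemma rules this out.

**Lemma 5.** *For each $h\le\lfloor K/2\rfloor H$, we have $\mathbb E\sup_\sigma\|R_h^\sigma(M)\|\le6hAr^2\xi$.*

Appendix B proves both lemmas and Theorem 3. Appendix C deduces Theorem 2.

**Remark.** Proposition 1 lets recommendations change between rounds. Given $N$ experts that recommend strategies, take as advisors all pairs of an expert and a nonempty subset of $\mathcal M$. The same proof then bounds the regret against every expert, with an additional $O(T^{4/5}\ln N)$. This covers benchmarks that drift over time or use side information about each task.

### Lower Bounds

**Theorem 6.** *For all $K\ge1$ and $T\ge2$ there is a class $\mathcal M$ of finite MDPs, with $A=3$ and with $S$, $H$ and $\ln|\mathcal M|$ all $O(\log KT)$, for which the following holds. For every learner there is a distribution on $C=O(\log KT)$ members of $\mathcal M$ such that, on independent tasks from this distribution,*

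$$\mathbb E\,\mathrm{Reg}_T=\Omega\!\left(\frac{T^{4/5}}{K^2\log^2(KT)}\right)\ \text{ if }K\ge2,\qquad \mathbb E\,\mathrm{Reg}_T=\Omega\!\left(\frac{T}{\log T}\right)\ \text{ if }K=1 .$$

For fixed $K\ge 2$, every parameter of these instances is logarithmic in $T$. Hence no bound $\mathrm{poly}(C,d,A,H,K,\ln|\mathcal M|)\,T^\alpha$ holds with $\alpha<4/5$. The case $K=1$ is essentially due to Kwon et al. (2021).

The proof is in Appendix D. It hides a secret worth about $\beta$ per task. The secret can be learned only by repeating an experiment within a task, at constant cost. A repetition changes the transcript's likelihood by a factor of about $1\pm\beta^2$, so about $\beta^{-4}$ repetitions are needed. Balancing $\beta T$ against $\beta^{-4}$ gives $T^{4/5}$.

This does not conflict with the $\sqrt T$ rate of Brunskill and Li (2015). Their benchmark is weaker, and under their assumptions one probe reveals a whole MDP.

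## Conclusions

Two episodes per task are enough for a lifelong learner to compete, at polynomial cost, with the best learning algorithm in hindsight. This holds against an adaptive adversary and without separation, diameter or long-task assumptions. The optimal exponent for this cost is $4/5$.

Our algorithm keeps exponentially many weights, and it would be valuable to know which approximate benchmarks can be matched efficiently. The optimal dependence on $C$ and $d$ remains open. We have also used episodes and regret, whereas Brunskill and Li (2015) count suboptimal steps along one trajectory per task. We do not claim an analogous comparison in that model.

## A Proof of Proposition 1

**Feasibility.** Fix a round and write $q=q_t$. We first show that every distribution $\mu$ on compatible pairs admits a move with average loss at most zero.

Suppose $\mathbb E\Delta_Z(\sigma)^2>\kappa$ for some $\sigma$. Let $\mu_o$ be the posterior of $Z$ given the transcript, set to $q$ where it is undefined. Let $b_z$ be the Hellinger affinity between the transcript's law given $Z=z$ and its marginal law. The standard bound $b_z^2\le1-\Delta_z(\sigma)^2$, Bayes' rule and Cauchy–Schwarz give

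$$\mathbb E\sqrt{\frac{q(Z)}{\mu_o(Z)}}=\sum_z\sqrt{q(z)\mu(z)}\,b_z\le\sqrt{\mathbb E\,b_Z^2}<1-\frac\kappa2 .$$

The strict inequality persists if $\mu_o$ is replaced by $\phi_o=(1-\alpha)\mu_o+\alpha q$ with $\alpha>0$ small. The move $(\sigma,\phi)$ has finite loss against every pair, and average loss at most zero.

If there is no such $\sigma$, then (1) gives

$$\mathbb E\,V^{\sigma_{Z,t}}(M)\le\max_z\mathbb E\,V^{\sigma_{z,t}}(M)+\mathbb E\,\varepsilon_Z .$$

Playing a maximizing recommendation with $\phi_o=q$ has average loss at most zero.

Now view each move of finite loss as a vector indexed by compatible pairs. Suppose the convex hull of these vectors missed the set of vectors with all coordinates below $1/T$. A separating hyperplane would give a distribution $\mu$ under which every such move has loss at least $1/T$. This contradicts what we just proved.

**Regret.** Fix $z$, and let $\mathbb E_t$ condition on the past and on $M_t$. Put $Y_t=\sqrt{q_t(z)/q_{t+1}(z)}$ and $m_t=\mathbb E_tY_t$. The product $\prod_t(Y_t/m_t)$ has mean one. By Markov's inequality, it exceeds $2/(\delta q_1(z))$ with probability at most $\delta q_1(z)/2$. Also, $\prod_tY_t\ge\sqrt{q_1(z)}$. Hence, with probability at least $1-\delta/2$, all $z$ satisfy

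$$\sum_t(1-m_t)\le-\sum_t\ln m_t\le\frac32\ln\frac{2}{\delta q_1(z)} .$$

If $z$ is truthful, step 1 of the algorithm ensures in every round that

$$V^{\sigma_{z,t}}(M_t)-\mathbb E_tU(o_t)\le\varepsilon_z+\frac1T+\frac2\kappa(1-m_t).$$

Sum over $t$. By Azuma's inequality, $\sum_t(\mathbb E_tU(o_t)-U(o_t))\le\sqrt{T\ln(2/\delta)}$ with probability at least $1-\delta/2$. ∎

## B Proofs for Decoupling

We discard values of $Z$ and $M$ that have probability zero. Finitely many kernels of finite rank have a common dominating measure. For continuous states, the sums below are integrals of densities with respect to it.

An *$\ell$-test* is a function $f(M)=\mathbb E_M^\sigma[y]$, where the statistic $y\in[-1,1]$ depends on the first $\ell$ episodes. We use three facts.

- If $f$ is a $K$-test with strategy $\sigma$, then $|\mathbb E[f\mid Z]-\mathbb Ef|\le2\Delta_Z(\sigma)$, whatever its statistic.
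- If $\ell+\ell'\le K$, the product of an $\ell$-test and an $\ell'$-test is an $(\ell+\ell')$-test. Its strategy, written $\sigma\sigma'$, runs $\sigma$ and then starts $\sigma'$ afresh.
- (Auerbach's lemma.) Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

### B.1 Proof of Lemma 4

For $h=0$, take a single pair with $v=1$, and let $c^\sigma$ be the unit mass on the empty prefix. Now fix $h\ge1$ and put $k=\lfloor K/2\rfloor$. Let $L_M$ be the span of the next-state distributions of $M$ for the transition into $s_h$. It has dimension at most $d$ and contains every $x^{\sigma,v}(M)$.

**Step 1: choosing the pairs.** Form a matrix $G$ whose rows are the pairs $p=(\sigma,v)$. Its columns are the pairs $(u,g)$, where $u$ maps states to $[-1,1]$ and $g$ is a $k$-test. Its entries are

$$G\big(p,(u,g)\big)=\mathbb E\big[\langle u,x^p(M)\rangle\,g(M)\big].$$

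Define $G_Z$ in the same way, conditioning on $Z$. Row $p$ of $G_Z$ is a linear function of $(x^p(M))_{M\in\Theta_Z}$, so $G_Z$ has rank at most $r$. Each entry is the mean of a product of two $k$-tests. Thus each entry of $G-G_Z$ has expected absolute value at most $2\eta$.

Let $\theta=17r^2\eta$. Give each square submatrix of order $m\le r+1$ the score $|\det|/\theta^m$, with score one for the empty matrix. Choose a submatrix $B$ whose score is at least half the supremum. Let its rows be $p_j=(\sigma_j,v_j)$ for $j\le m$.

We claim that $m\le r$. Suppose $m=r+1$. Comparing $B$ with its minors shows that all entries of $B^{-1}$ have absolute value at most $2/\theta$. The corresponding submatrix $B_Z$ has a null vector $y$ with $\|y\|_\infty=1$. From $y=B^{-1}(B-B_Z)y$ we obtain

$$1\le\frac2\theta\sum_{a,b}|(B-B_Z)_{ab}|.$$

Taking expectations gives $1\le4(r+1)^2\eta/\theta\le16/17$, a contradiction.

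**Step 2: a fixed statistic.** For a row $p$, let $c(p)$ be its restriction to the columns of $B$, multiplied on the right by $B^{-1}$. Replacing $p_j$ by $p$ multiplies $\det B$ by $c_j(p)$, so $|c_j(p)|\le2$.

By the definition of $G$, we have $c_j(\sigma,v)=\sum_\tau v(\tau)c_j^\sigma(\tau)$ for a signed measure $c_j^\sigma$. Since the bound holds for all $|v|\le1$, we get $\|c_j^\sigma\|\le2$.

Fix $\sigma$, and set

$$F_{v,u}(M)=\sum_{\tau,s}v(\tau)u(s)R_h^\sigma(M)(\tau,s)=\langle u,x^{\sigma,v}(M)\rangle-\sum_jc_j(\sigma,v)\langle u,x_j(M)\rangle .$$

Adding row $(\sigma,v)$ and column $(u,g)$ to $B$ multiplies its determinant by the Schur complement, which equals $\mathbb E[F_{v,u}\,g]$. Hence $|\mathbb E[F_{v,u}\,g]|\le2\theta$ for every $k$-test $g$.

The function $F_{v,u}$ is itself a combination of $k$-tests. The absolute values of its coefficients sum to at most $1+2r\le3r$. Therefore

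$$\mathbb E\,F_{v,u}^2\le6r\theta=102\,r^3\eta .$$

**Step 3: all statistics at once.** The tests in $F_{v,u}$ use the strategies $\sigma_0:=\sigma,\sigma_1,\dots,\sigma_m$, which do not depend on $(v,u)$. Put $\omega_0=1$ and $\omega_j=2$ for $j\ge1$. Expanding the square gives, for all $(v,u)$,

$$\mathbb E[F_{v,u}^2\mid Z]\le102\,r^3\eta+2\sum_{a,b}\omega_a\omega_b\,\Delta_Z(\sigma_a\sigma_b)=:W(Z),$$

and $\mathbb EW\le120\,r^3\eta$. In particular, each $M'\in\Theta_Z$ satisfies

$$\Pr(M=M'\mid Z)\,\sup_{v,u}F_{v,u}(M')^2\le W(Z).$$

Summing over the at most $C$ choices of $M'$ and averaging over $Z$ gives $\mathbb E\sup_{v,u}F_{v,u}(M)^2\le120\,Cr^3\eta$.

Finally, fix $M$. Auerbach's lemma and Hahn–Banach give at most $d$ functions $u_i$ with $|u_i|\le1$ such that $\|y\|\le\sum_i|\langle u_i,y\rangle|$ for all $y\in L_M$. Every slice $R_h^\sigma(M)(\tau,\cdot)$ lies in $L_M$. Choosing $v$ as a sign function for each $i$ gives $\|R_h^\sigma(M)\|\le d\sup_{v,u}|F_{v,u}(M)|$. Thus

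$$\mathbb E\|R_h^\sigma(M)\|\le d\sqrt{120\,Cr^3\eta}\le\xi .\qquad∎$$

### B.2 Proof of Lemma 5

Let $e_h(M)=\sup_\sigma\|R_h^\sigma(M)\|$, so that $e_0=0$. We show that $\mathbb Ee_{h+1}\le\mathbb Ee_h+6Ar^2\xi$. Write $x_j,c_j^\sigma$ for the objects of Lemma 4 at step $h$, and $\bar x_l,\bar c_l^\sigma$ for those at step $h+1$.

**Step 1: extending by one transition.** Let $P^M$ be the transition kernel of $M$ at step $h$. Let $\sigma_j^+$ follow $\sigma_j$ until $s_h$ and then take a uniformly random action. Then

$$x_j(M)(s)\,P^M(s'\mid s,a)=A\sum_\tau v_j(\tau)\,\rho_{h+1}^{\sigma_j^+}(M)(\tau,s,a,s').$$

By Lemma 4, the right side equals $\sum_lb_{jl}(s,a)\,\bar x_l(M)(s')$ plus an error of norm at most $A\|R_{h+1}^{\sigma_j^+}(M)\|$. The coefficients $b_{jl}$ do not depend on $M$.

For an arbitrary strategy $\sigma$, the Markov property gives

$$\rho_{h+1}^\sigma(M)(\tau,s,a,s')=\Big(R_h^\sigma(M)(\tau,s)+\sum_jc_j^\sigma(\tau)\,x_j(M)(s)\Big)\,\sigma(a\mid\tau,s)\,P^M(s'\mid s,a).$$

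Substitute the previous expansion, and put $\tilde c_l^\sigma(\tau,s,a)=\sum_jc_j^\sigma(\tau)\,\sigma(a\mid\tau,s)\,b_{jl}(s,a)$. We obtain

$$\rho_{h+1}^\sigma(M)=\sum_l\tilde c_l^\sigma\otimes\bar x_l(M)+Y^\sigma(M),\qquad\|Y^\sigma(M)\|\le\|R_h^\sigma(M)\|+J(M), \tag{4}$$

where $J(M)=2A\sum_j\|R_{h+1}^{\sigma_j^+}(M)\|$. The function $J$ does not depend on $\sigma$, and $\mathbb EJ\le2Ar\xi$.

**Step 2: restoring the bounded coefficients.** By (4), $R_{h+1}^\sigma=Y^\sigma+D^\sigma$, where

$$D^\sigma(M)=\sum_l(\tilde c_l^\sigma-\bar c_l^\sigma)\otimes\bar x_l(M).$$

For each fixed $\sigma$, Lemma 4 at steps $h$ and $h+1$ gives

$$\mathbb E\|D^\sigma(M)\|\le2\xi+2Ar\xi\le4Ar\xi .$$

This bound does not involve $e_h$, which is why errors do not compound.

To make it uniform in $\sigma$, define the seminorms $N_M(y)=\|\sum_ly_l\bar x_l(M)\|$ and $N=\mathbb EN_M$. Each $N_M$ vanishes on the kernel of $N$. Take an Auerbach basis $(y^i)$ for $N$ modulo this kernel, and put $\lambda(M)=\sum_iN_M(y^i)$. Then $\mathbb E\lambda\le r$, and $N_M(y)\le\lambda(M)N(y)$ for all $y$.

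Apply this to the vector $(\tilde c_l^\sigma-\bar c_l^\sigma)_l$ at each prefix, and sum over prefixes. For all $\sigma$ and $M$ we get

$$\|D^\sigma(M)\|\le\lambda(M)\,\mathbb E\|D^\sigma\|\le4Ar\xi\,\lambda(M).$$

Together with (4), this gives $e_{h+1}\le e_h+J+4Ar\xi\lambda$. Taking expectations finishes the proof. ∎

### B.3 Proof of Theorem 3

We may assume $\eta\le1$. Let $0\le\ell\le\lfloor K/2\rfloor$ and $h=\ell H$. Since $s_h=s_0$, each $x_j(M)$ is a point mass scaled by an $\ell$-test $f_j(M)$. By Lemmas 4 and 5, every $\ell$-test $g$ satisfies

$$\Big|g(M)-\sum_jc_j(g)f_j(M)\Big|\le e(M),\qquad|c_j(g)|\le2, \tag{5}$$

where $e=e_h$ does not depend on $g$, and

$$\mathbb Ee\le\varepsilon_0:=33\,KHA\,r^{9/2}\sqrt\eta .$$

Each $c_j(g)$ is a linear function of the finitely many values of $g$.

Split the task into three blocks of $\lfloor K/2\rfloor$, $\lfloor K/2\rfloor$ and $K-2\lfloor K/2\rfloor$ episodes. Since $K\ge2$, (5) applies to each block. Write $f_j^{(i)}$ and $e^{(i)}$ for the objects of block $i$.

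Let $f$ be any $K$-test. Given the transcript $o$ of the first two blocks, what remains is a test $g_o$ on the third. By (5), $f(M)$ is within $e^{(3)}(M)$ of

$$\sum_jf_j^{(3)}(M)\,\mathbb E_M[c_j(g_o)].$$

Each expectation here is twice a test on the first two blocks. Repeating the argument for the second block and then the first yields coefficients $|\gamma_{ijl}|\le8$ with

$$\Big|f-\sum_{i,j,l}\gamma_{ijl}\,f_i^{(1)}f_j^{(2)}f_l^{(3)}\Big|\le e^{(3)}+2r\,e^{(2)}+4r^2e^{(1)} .$$

The right side does not depend on $f$, and its mean is at most $7r^2\varepsilon_0$. The at most $r^3$ products are fixed $K$-tests. For each of them, the conditional mean given $Z$ differs from the overall mean by at most $2\eta$ in expectation. Therefore

$$2\,\mathbb E\sup_\sigma\Delta_Z(\sigma)=\mathbb E\sup_f\big|\mathbb E[f\mid Z]-\mathbb Ef\big|\le14\,r^2\varepsilon_0+16\,r^3\eta\le500\,KHA\,r^{13/2}\sqrt\eta .\qquad∎$$

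## C Proof of Theorem 2

**The problem decouples.** Suppose $\mathbb E\Delta_Z(\sigma)^2\le\kappa$ for all $\sigma$. Let $E_c$ be the event $|\Theta_Z|=c$, and suppose its probability $p_c$ is positive. For every $\sigma$,

$$\mathbb E[\Delta_Z(\sigma)\mid E_c]\le\sqrt{\kappa/p_c}.$$

By convexity, the transcript's law given $E_c$ is within $\min\{1,\sqrt{\kappa/p_c}\}\le(\kappa/p_c)^{1/4}$ of its marginal law, for every $\sigma$. The distribution of $(Z,M)$ given $E_c$ therefore satisfies the hypothesis of Theorem 3 with $C=c$ and $\eta=2\sqrt{\kappa/p_c}$. That theorem and the triangle inequality give

$$\mathbb E\big[\sup_\sigma\Delta_Z(\sigma)\mid E_c\big]\le355\,KHA\,(cd)^{13/2}(\kappa/p_c)^{1/4}.$$

By the weighted AM–GM inequality,

$$p_c^{3/4}c^{13/2}=(p_cc^{28/3})^{3/4}(c^{-2})^{1/4}\le\tfrac34p_cc^{10}+\tfrac14c^{-2}.$$

The sum of the right side over $c$ is at most $1.2\,\mathbb E|\Theta_Z|^{10}$. Averaging over $c$ proves (1) with the parameters (3).

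**The regret bound.** At most $(T|\mathcal M|)^c$ histograms have support size $c$. The unnormalized weights in (3) thus sum to at most one, so $q_1(z)\ge(2T|\mathcal M|)^{-|\Theta_z|}$.

The advisor for the realized histogram is truthful, has $|\Theta_z|=C$, and comes within $1$ of the benchmark. Proposition 1 holds for all truthful advisors at once, so it applies to this one. It gives

$$\mathrm{Reg}_T\le\Big(500\,KHA\,d^7C^{10}+3C\ln(2T|\mathcal M|)+3\ln\tfrac2\delta\Big)T^{4/5}+\sqrt{T\ln(2/\delta)}+2 .$$

**Infinite classes.** Let $\mathcal M'$ be a finite class of MDPs of rank at most $d$. Suppose each MDP in $\mathcal M$ can be rounded to one in $\mathcal M'$, changing every next-state distribution by at most $\delta/(KHT)$ in total variation. Run the algorithm with $\mathcal M'$.

Couple this run with one in which the adversary's choices are rounded. The two runs agree with probability at least $1-\delta$. Rounding does not increase $C$, and it changes the benchmark by at most $\delta$. So the bound holds with $|\mathcal M'|$ and failure probability $2\delta$, and we may rescale $\delta$.

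For MDPs with $S$ states, round the probabilities to multiples of $1/\lceil SKHT/\delta\rceil$. This gives $\ln|\mathcal M'|=O(HS^2A\ln(SKHT/\delta))$. ∎

## D Proof of Theorem 6

**The instance.** Let $n=\lceil\log_2(8KT)\rceil$, and fix a secret word $w\in\{1,2,3\}^n$. Each MDP has a *label* in $\{0,1\}$ and a *kind* in $\{\star,0,1,\dots,n\}$, so there are $2(n+2)$ MDPs for each $w$. In each task, the label is uniform. Independently, the kind is $\star$ with probability $1/2$ and is otherwise uniform on $\{0,\dots,n\}$.

An episode begins with one of three actions: guess label $0$, guess label $1$, or *enter*. A guess returns $1$ if it is correct and $0$ otherwise.

An agent that enters is admitted to a corridor with probability $1/K$ in kind $\star$, and with probability $\beta$ in the numbered kinds. The corridor has positions $1,\dots,n+1$, and the agent always exits on reaching $n+1$. At position $h\le n$, it takes an action and either advances or exits.

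- In kind $\star$, it exits with probability $1/(n+2-h)$. The exit position is therefore uniform.
- In kind $i>h$, it advances.
- In kind $i=h$, it exits exactly when the action is $w_h$.
- In kind $i<h$, it exits exactly when the action is not $w_h$.

Every entering episode, admitted or not, ends by displaying the label. Its return is $1/2$, except that reaching position $n+1$ in kind $0$ is a *win* and returns $1$. These MDPs have $O(n)$ states and horizon $O(n)$. Their union over all $w$ has $\ln|\mathcal M|=O(n)$.

For any word played in the corridor, each exit position belongs to exactly one numbered kind. Indeed, by induction exactly one kind $i<h$ reaches position $h$. Exactly one of the kinds $i$ and $h$ exits there, and the other advances. Moreover, a win requires the word $w$.

Draw the learner's random seed in advance. Each entering episode then has a *planned word*, which the learner will play if it is admitted and keeps advancing. This word is determined before the episode starts. Call a task a *probe* if the learner enters in some episode after the first.

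For $K\ge2$, set

$$\beta=\frac{T^{-1/5}}{4K(n+1)},\qquad N=\lfloor4T^{4/5}\rfloor,\qquad g=\frac{\beta}{4(n+1)} .$$

**The cost of ignorance and of probing.** Consider the strategy that enters once with word $w$ and then guesses the displayed label. Its expected total return in a task is $\tfrac12+g+(K-1)$.

The learner's first episode has conditional expected return $\tfrac12+g$ if it plans $w$, and $\tfrac12$ otherwise. A later episode returns at most $1$. If the learner enters in that episode, its conditional expected return is at most $\tfrac12+\tfrac\beta2\le\tfrac34$. Hence

$$K\,\mathbb E\,\mathrm{Reg}_T\ge g\,\mathbb E\,\#\{\text{tasks whose first episode does not plan }w\}+\tfrac14\,\mathbb E\,\#\{\text{probes}\}. \tag{6}$$

**The information in a probe.** Define two auxiliary environments. The *muted* environment treats a win as an ordinary exit. The *null* environment also replaces each numbered kind by one that admits with probability $\beta$ and draws a fresh uniform exit position in each episode. The null environment does not depend on $w$.

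Take a task transcript with $e$ entering episodes, of which $j$ are admitted. Up to a factor common to both environments, its probability is

$$K^{-j}(1-1/K)^{e-j}(n+1)^{-j}+\beta^j(1-\beta)^{e-j}\psi .$$

In the null environment, $\psi=(n+1)^{-j}$. In the muted environment, $\psi$ is the fraction of numbered kinds consistent with the observed exits. These values agree when $j\le1$.

Write the muted-to-null likelihood ratio as $1+X$. Then $X=0$ unless $j\ge2$, in which case the task is a probe. Since $(1-1/K)^K\ge1/4$, in that case

$$|X|\le4\big(\beta K(n+1)\big)^j\le\tfrac14T^{-2/5}.$$

We have $\mathbb E_{\rm null}X=0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le\tfrac12$. Conditional on the past, one task therefore contributes at most

$$\tfrac1{16}T^{-4/5}\,{\Pr}_{\rm null}(\text{the task is a probe})$$

to $\mathrm{KL}(\text{null}\,\|\,\text{muted})$.

Stop the run at the end of the $N$th probe, or after $T$ tasks if that comes first. By the chain rule, the stopped runs have divergence at most $NT^{-4/5}/16\le1/4$. By Pinsker's inequality, their total variation distance is at most $\sqrt{1/8}<3/8$.

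**Conclusion.** Let $\mathcal E_w$ be the event that $w$ is planned during the stopped run. At most $KT$ words are planned. In the null environment, the probability of $\mathcal E_w$ averaged over $w$ is thus at most $KT/3^n\le1/8$. Hence some $w$ has $\Pr(\mathcal E_w)\le1/2$ in the muted environment. The same holds in the true environment, because the two agree until $w$ is first planned.

Outside $\mathcal E_w$, either the learner makes at least $N$ probes or it never plans $w$. By (6),

$$\mathbb E\,\mathrm{Reg}_T\ge\frac1{2K}\min\Big\{gT,\frac N4\Big\}=\frac{T^{4/5}}{32K^2(n+1)^2}.$$

For $K=1$, take $\beta=1$, so that $g=1/(4(n+1))$. There are no probes, and the muted and null environments give the same transcript law. Some $w$ is therefore never planned with probability at least $7/8$, and (6) gives $\mathbb E\,\mathrm{Reg}_T\ge7T/(32(n+1))$. ∎
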